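# The Exact Threshold for the Inevitability of the Rashomon Effect

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Rashomon set collects the models whose expected loss is at most $\epsilon$. Monteiro Paes, Cruz, Calmon, and Diaz proved that finite test data cannot tell which of two such models is better when $\epsilon$ is close to the best loss $\epsilon_0$. Their theorem leaves a gap between its two conditions, and it requires the 0-1 loss, $\epsilon_0>0$, and a separate test set for each model. We close the gap, remove the three restrictions, and compare $k$ models at once. Our main result concerns models evaluated on the same $n$ points, with bounded and arbitrarily dependent losses. If $\epsilon_0+(k-1)\epsilon\le1$, the minimax probability of failing to identify the best model equals an explicit multinomial probability for every $n$. The hardest case is the one in which no two models err on the same point. Empirical risk minimization does not always attain this value, but it stays within a factor of 3.6. For unrestricted $k$, we give nearly matching conditions when $\epsilon$ is small.**

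## I. Introduction

A learning task exhibits the *Rashomon effect* when many different models fit it about equally well [2]. These models form the *Rashomon set*, which is cut out by a loss threshold $\epsilon$ called the *Rashomon parameter* [3], [4]. Members of this set may disagree on individual predictions [5], and some may be simpler than others [4]. Treating them as interchangeable in accuracy is justified when the available data cannot rank them.

Monteiro Paes *et al.* [1] made this justification precise. Consider two classifiers with 0-1 losses in $[\epsilon_0,\epsilon]$, where $\epsilon_0>0$, each evaluated on its own $n$ points. By [1, Thm. 1], every test for the better classifier errs with probability at least $\alpha$ if

$$n(\epsilon-\epsilon_0)\log\frac{\epsilon(1-\epsilon_0)}{\epsilon_0(1-\epsilon)}\le\log\frac1{4\alpha(1-\alpha)}.\tag{1}$$

In the other direction, the losses $\epsilon_0$ and $\epsilon$ can be told apart at level $\alpha$ if

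$$\frac{(\epsilon-\epsilon_0)^2}{(1-\epsilon_0)\epsilon}\ge8\big(1-(2\alpha)^{1/n}\big).\tag{2}$$

The region between (1) and (2) is undecided in [1], and the extension to bounded losses is posed there as a problem.

We address two questions. The first is "*Exactly when does the Rashomon effect become inevitable?*" In practice, many candidates are scored on one test set, so their errors are dependent in an unknown way. We find the worst dependence and construct a test that is optimal against all dependence structures at once (Proposition 1). This yields a necessary and sufficient condition in place of (1) and (2) (Theorem 1).

The second question is "*How much is lost by choosing the model with the fewest test errors?*" We show that this rule can be strictly suboptimal for three models. However, its failure probability exceeds the optimum by at most an absolute factor (Proposition 3).

**Related work.** With separate test sets, the problem belongs to classical ranking and selection. Sobel and Huyett [6] studied independent binomial populations, and Eaton [7] proved the optimality of natural selection rules by symmetrization. Randomized rounding reduces bounded outcomes to binary ones, a device used by Schlag [8] and Stoye [9]. Our statements for separate test sets combine these ideas, and we include them because they settle the setting of [1]. Tamhane [10] treated two Bernoulli populations on matched samples, which is close to our case of two models on one test set. Alam and Thompson [11] studied selection of the least probable multinomial cell, with the multinomial law as an assumption. Our new content is the case of three or more models with unknown dependence.

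Recent work on dependent models obtains optimal rates. Kim and Ramdas [12] find minimax separation rates for inference on the best model. Painsky [13] gives finite-sample confidence sets for the winner among dependent binomials, with a lower bound that matches up to constants. In agnostic learning, Mathiasen *et al.* [14] determine the optimal risk up to constants, and Kontorovich and Pinelis [15] give exact lower bounds on the expected excess risk in terms of VC dimension. These works do not give the exact error of selection under unknown dependence.

Our problem is also one of robust testing. For two hypotheses, Huber and Strassen [16] give conditions under which one pair of laws is least favorable at every sample size. That theory has no general analogue for three or more hypotheses [17], and near-optimal tests have instead been assembled from pairwise ones by a union bound [18]. We show that least favorable laws do exist in our problem. Our test carries a vector of guaranteed success probabilities from one observation to the next, in the spirit of Blackwell's games with vector payoffs [19].

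### A. Setup & notation

Let $\mathcal H$ be a class of models, let $\ell$ be a loss with values in $[0,1]$, and write $L(h)=\mathbb E[\ell(h(X),Y)]$. Throughout, $n\ge1$, $k\ge2$, and $0\le\epsilon_0<\epsilon<1$. We write $e_1,\dots,e_k$ for the unit vectors of $\mathbb R^k$, compare vectors coordinatewise, and set $0^0=1$. The vector $\mu^{(i)}$ has entry $\epsilon_0$ in position $i$ and $\epsilon$ elsewhere.

**Definition 1** (Rashomon set, [3], [4])**.** $\mathcal R(\epsilon)\triangleq\{h\in\mathcal H:L(h)\le\epsilon\}$.

Given $h_1,\dots,h_k\in\mathcal H$, we observe i.i.d. loss vectors $Z_1,\dots,Z_n\in[0,1]^k$ under one of two designs.

- In the *shared design*, $Z_{t,j}=\ell(h_j(X_t),Y_t)$. The law of $Z_t$ may be any law on $[0,1]^k$.
- In the *split design*, each model has its own $n$ points. The law of $Z_t$ may be any product law on $[0,1]^k$.

Let $N=(N_1,\dots,N_k)$ be a random vector of counts. Put $W_j=N_j+U_j$, where the $U_j$ are uniform on $(0,1)$ and independent of each other and of $N$. The *minimum-count rule* selects $\arg\min_jW_j$, so it breaks ties uniformly. Define

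$$\operatorname{err}(N)\triangleq\Pr\Big(\min_{j\ge2}W_j<W_1\Big).$$

We use three instances of this quantity.

- $\mathsf B_{n,k}(\epsilon_0,\epsilon)$: the counts are independent and $N_j\sim\mathrm{Bin}(n,\mu^{(1)}_j)$.
- $\mathsf P_k(a,b)$: the counts are independent Poisson variables with means $a,b,\dots,b$.
- $\mathsf M_{n,k}(\epsilon_0,\epsilon)$: the vector $(N_0,N_1,\dots,N_k)$ is multinomial with $n$ trials and cell probabilities $(p_0,\epsilon_0,\epsilon,\dots,\epsilon)$.

The last instance requires

$$p_0\triangleq1-\epsilon_0-(k-1)\epsilon\ge0.\tag{3}$$

It describes models whose errors are mutually exclusive. Condition (3) says that the sample space has room for such errors.

### B. Overview of Main Results

Section II solves the testing problem, and Section III compares its solution with empirical risk minimization. Section IV derives the inevitability theorems, and Section V uses them to choose $\epsilon$. The proofs are in the appendices. Our **main contributions** are:

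- Under (3), the minimax error in the shared design is exactly $\mathsf M_{n,k}(\epsilon_0,\epsilon)$. The optimal test can be approximated with polynomially many operations.
- The condition $\mathsf M_{n,k}(\epsilon_0,\epsilon)\ge\alpha$ characterizes inevitability. Without (3), we bound the threshold on both sides through $\mathsf P_k$.
- Under (3), empirical risk minimization selects a model with loss at least $\epsilon$ with probability at most $3.6\,\mathsf M_{n,k}(\epsilon_0,\epsilon)$, provided some candidate has loss at most $\epsilon_0$.

## II. Model comparison via hypothesis testing

Suppose that $k$ models are presented in an unknown order, and we must point to the best one.

**Definition 2** (Hypothesis test for the best model)**.** Let $\lambda_1\le\dots\le\lambda_k$ be the sorted losses of the models. Hypothesis $H_i$ consists of the laws allowed by the design whose mean is $(\lambda_{\sigma(1)},\dots,\lambda_{\sigma(k)})$ for some permutation $\sigma$ with $\sigma(i)=1$. A possibly randomized decision function $\psi$ with values in $\{1,\dots,k\}$ has error

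$$P_{\text{error}}(\psi)\triangleq\frac1k\sum_{i=1}^k\sup_{P\in H_i}\Pr\nolimits_P\big(\psi(Z_1,\dots,Z_n)\ne i\big).$$

**Definition 3** ($\alpha$-testing indistinguishable)**.** For $\alpha\in(0,1/2)$, the models are *$\alpha$-testing indistinguishable* if $P_{\text{error}}(\psi)\ge\alpha$ for all $\psi$. Otherwise they are *$\alpha$-testing distinguishable*.

For two models in the split design with the 0-1 loss, each $H_i$ is a single law, and we recover the error computed in [1, App. A]. In general the means do not determine the law, which is why a supremum appears. Our lower bounds use only laws on $\{0,1\}^k$, and our upper bounds allow all bounded losses. Thus every result below also holds when the hypotheses are restricted to the 0-1 loss.

**Proposition 1** (Exact value of $P_{\text{error}}$)**.** *In the shared design, assume (3) and let $E=\mathsf M_{n,k}(\epsilon_0,\epsilon)$. In the split design, let $E=\mathsf B_{n,k}(\epsilon_0,\epsilon)$.*

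1) *If all $k$ losses lie in $[\epsilon_0,\epsilon]$, then $P_{\text{error}}(\psi)\ge E$ for every $\psi$.*
2) *There is a decision function $\psi^*$, depending only on the design and on $(n,k,\epsilon_0,\epsilon)$, such that $\Pr(\psi^*\ne i)\le E$ whenever $L(h_i)\le\epsilon_0$ and $L(h_j)\ge\epsilon$ for all $j\ne i$.*

*In particular, $\min_\psi P_{\text{error}}(\psi)=E$ for the losses $(\epsilon_0,\epsilon,\dots,\epsilon)$.*

The main step is part 2 in the shared design. When errors are mutually exclusive, one more observation can change a Bayes decision only if the currently preferred model errs on it. Once the other observations are fixed, the decision therefore reads a single coordinate of this observation, and the dependence between its coordinates is irrelevant. We use this fact to replace mutually exclusive observations by actual ones, one at a time. A separation argument restores the Bayes form of the rule after each replacement.

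*Remark 1.* In the shared design, part 2 does not need i.i.d. data. It suffices that, given $Z_1,\dots,Z_{t-1}$, the mean of $Z_{t,i}$ is at most $\epsilon_0$ and the mean of each other $Z_{t,j}$ is at least $\epsilon$. We prove it in this form.

*Remark 2.* Every law on $\{0,1\}^k$ arises from the 0-1 loss by taking $X=Z$, $Y=0$, and $h_j(x)=x_j$. Hence access to the raw test data does not lower the worst-case error.

**Proposition 2.** *In the shared design under (3), for every $\eta\in(0,1)$, the guarantee of Proposition 1(2) with $E+\eta$ in place of $E$ is met by a test that uses $\mathrm{poly}(n,k,1/\eta)$ arithmetic operations, comparisons, and random draws.*

## III. Model comparison via empirical losses

For the 0-1 loss, empirical risk minimization (ERM) is the minimum-count rule applied to $N=\sum_tZ_t$. For other losses, we first *round* each $Z_{t,j}$ to a Bernoulli variable with mean $Z_{t,j}$, using independent randomness. We keep the name ERM for the resulting rule.

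ERM is optimal when errors are mutually exclusive, but it cannot serve as $\psi^*$ in the shared design. Take $k=3$, $n=2$, $\epsilon_0=1/7$, and $\epsilon=3/7$. Then $\mathsf M_{2,3}=1-3\epsilon^2=132/294$. Now give the error patterns $110$, $010$, $001$, $000$ the probabilities $\frac17,\frac27,\frac37,\frac17$. The mean is still $\mu^{(1)}$. The unordered pairs of observations on which ERM can select $h_1$ are as follows.

| Pair | 000, 000 | 000, 010 | 000, 001 | 010, 010 | 001, 001 | 010, 001 | 110, 001 |
|---|---|---|---|---|---|---|---|
| $49\times$ probability | 1 | 4 | 6 | 4 | 9 | 12 | 6 |
| Chance of selecting $h_1$ | 1/3 | 1/2 | 1/2 | 1/2 | 1/2 | 1 | 1/3 |

So ERM errs with probability $139/294>\mathsf M_{2,3}$. The next result limits how large this discrepancy can be. It also allows models with losses between $\epsilon_0$ and $\epsilon$.

**Proposition 3.** *In the shared design, assume (3) and $\min_jL(h_j)\le\epsilon_0$. The model $\hat h$ selected by ERM satisfies*

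$$\Pr\big(L(\hat h)\ge\epsilon\big)\le\min\Big\{k-1,\ 2+\frac e{e-1}\Big\}\,\mathsf M_{n,k}(\epsilon_0,\epsilon).$$

By Proposition 1(1), no selection rule can guarantee a bound smaller than $\mathsf M_{n,k}(\epsilon_0,\epsilon)$. The optimal failure probability of agnostic selection from $k$ models is therefore determined within the factor $2+e/(e-1)<3.6$, however small that probability is.

## IV. The threshold of inevitability

We now state the main theorem.

**Theorem 1** (Exact Rashomon Effect Inevitability)**.** *Let the loss take values in $[0,1]$, let $\epsilon_0\ge0$ be a lower bound on the losses in $\mathcal R(\epsilon)$, and fix $\alpha\in(0,1/2)$. In the shared design, assume (3) and let $E=\mathsf M_{n,k}(\epsilon_0,\epsilon)$. In the split design, let $E=\mathsf B_{n,k}(\epsilon_0,\epsilon)$.*

1) *If $E\ge\alpha$, then any $k$ models in $\mathcal R(\epsilon)$ are $\alpha$-testing indistinguishable.*
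2) *If $E<\alpha$, then any $k$ models with losses $(\epsilon_0,\epsilon,\dots,\epsilon)$ are $\alpha$-testing distinguishable.*

*Thus, if $\mathcal H$ contains models with these losses, the condition in part 1 is necessary and sufficient.*

The proof of [1, Thm. 1(2)] likewise takes the losses $\epsilon_0$ and $\epsilon$ to be attained.

For two models, Theorem 1 covers all parameter values. Indeed, if $\epsilon_0+\epsilon>1$, apply the bijection $(z_1,z_2)\mapsto(1-z_2,1-z_1)$ to each observation. This preserves which coordinate has the smaller mean, so the theorem holds in the shared design with $E=\mathsf M_{n,2}(1-\epsilon,1-\epsilon_0)$.

For larger $k$, condition (3) is a restriction. For example, it allows 50 models when $\epsilon_0=0.01$ and $\epsilon=0.02$. Proposition 1 still applies beyond this range after we dilute the data with error-free observations. For $\alpha\in(0,1/2)$, let $\gamma(\alpha)>0$ be the unique solution of

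$$\mathsf P_k(n\epsilon_0,\ n\epsilon_0+\gamma)=\alpha.$$

**Theorem 2** (Any number of models)**.** *In the shared design, let $n,k\ge2$ be arbitrary, and let $\epsilon_0$ and $\alpha$ be as in Theorem 1.*

1) *If $\epsilon-\epsilon_0\le(1-\epsilon)\,\dfrac{\gamma(\alpha)}n$, then any $k$ models in $\mathcal R(\epsilon)$ are $\alpha$-testing indistinguishable.*
2) *If $\epsilon-\epsilon_0>\dfrac{\gamma\big((1-1/n)\alpha\big)}{n-\sqrt{2n\log n}}$, then any $k$ models with losses $(\epsilon_0,\epsilon,\dots,\epsilon)$ are $\alpha$-testing distinguishable.*

The two conditions differ by the factor $1-\epsilon$ and by relative changes of $\sqrt{2\log(n)/n}$ in the denominator and $1/n$ in the level. None of these corrections depends on $k$.

## V. Choosing the Rashomon parameter

**Exact computation.** Conditioning on $N_1=c$ and $U_1=1-s$ gives

$$1-\mathsf M_{n,k}(\epsilon_0,\epsilon)=n!\sum_{c=0}^n\frac{\epsilon_0^c}{c!}\,[x^{n-c}]\ e^{p_0x}\int_0^1\Big(s\frac{(\epsilon x)^c}{c!}+\sum_{r>c}\frac{(\epsilon x)^r}{r!}\Big)^{k-1}ds,\tag{4}$$

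where $[x^m]$ extracts the coefficient of $x^m$. The function $\mathsf M_{n,k}(\epsilon_0,\cdot)$ is continuous and nonincreasing. Within the range (3), the largest $\epsilon$ with $\mathsf M_{n,k}(\epsilon_0,\epsilon)\ge\alpha$ can therefore be found by bisection.

**A perfect model.** When $\epsilon_0=0$, condition (1) is never met, whereas (4) becomes

$$\mathsf M_{n,k}(0,\epsilon)=\sum_{r=1}^{k-1}\binom{k-1}r\frac{(-1)^{r+1}}{r+1}(1-r\epsilon)^n.$$

For two models, the threshold is exactly $\epsilon=1-(2\alpha)^{1/n}$.

**Large test sets.** Let $k=2$, fix $\epsilon_0\in(0,1/2)$, and write $\epsilon=\epsilon_0+c\sqrt{\epsilon_0(1-\epsilon_0)/n}$. With $\Phi$ the standard normal distribution function, the central limit theorem gives

$$\mathsf B_{n,2}\to\Phi\big(-c/\sqrt2\big),\qquad\mathsf M_{n,2}\to\Phi\big(-c\sqrt{(1-\epsilon_0)/2}\big).$$

At $\alpha=0.05$, conditions (1) and (2) leave approximately $1.29<c<4.29$ undecided, which is a factor of about 11 in sample size. The limiting threshold is $c\approx2.33$ in the split design and $c\approx2.33/\sqrt{1-\epsilon_0}$ in the shared design.

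## VI. Concluding Remarks and Limitations

Under (3), models that err on disjoint parts of the population are the hardest to compare on a common test set. This holds at every sample size and for all bounded losses, and it locates the exact value of $\epsilon$ at which the Rashomon effect becomes inevitable.

Several limitations remain. For $k\ge3$ outside (3), we have the two bounds of Theorem 2 and no exact formula. When losses between $\epsilon_0$ and $\epsilon$ count as acceptable outputs, Proposition 3 determines the optimal failure probability only within a constant factor. The test $\psi^*$ needs $\epsilon_0$ and $\epsilon$ as inputs, although ERM does not. Finally, indistinguishability is a worst-case notion over laws with the given losses, and a particular collection of models may be easier to rank. This qualification is unavoidable for general bounded losses, since two different constant losses are distinguished by one observation.

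## Appendix A: The optimal test

The first lemma is the classical symmetrization argument; see [7].

**Lemma 1.** *Let $0\le r_1\le\dots\le r_k$. For each permutation $\sigma$, let $P_\sigma$ be a law on a countable set of the form*

$$P_\sigma(x)=w(x)\prod_jr_{\sigma(j)}^{N_j(x)},$$

*where $w\ge0$ and the $N_j(x)$ are nonnegative integers. If $\sigma$ is uniform and $x\sim P_\sigma$, the minimum-count rule minimizes the probability of misidentifying $\sigma^{-1}(1)$.*

*Proof.* The posterior probability of $i$ is proportional to $F_i=\sum_{\sigma(i)=1}P_\sigma(x)$. Suppose $N_i\le N_j$. Pair the terms of $F_i$ and $F_j$ by exchanging $\sigma(i)$ and $\sigma(j)$. Since $r_1^{N_i}r_s^{N_j}\ge r_s^{N_i}r_1^{N_j}$ for every $s$, we get $F_i\ge F_j$. □

For $\nu\ge0$ with $\sum_j\nu_j\le1$, the *exclusive law* with mean $\nu$ puts mass $\nu_j$ on $e_j$ and the remaining mass on $0$. Lemma 1 applies to samples from exclusive laws ($r_j=\nu_j$), to samples with independent $\mathrm{Ber}(\nu_j)$ coordinates ($r_j=\nu_j/(1-\nu_j)$), and to independent Poisson counts with means $r_j$. In each case, by symmetry, the minimal error is $\operatorname{err}(N)$ under the identity permutation.

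For the next two lemmas, assume (3). Let $\mathcal A=\{0,1,\dots,k\}$. Define the law $Q_i$ on $\mathcal A$ by $Q_i(0)=p_0$ and $Q_i(j)=\mu^{(i)}_j$ for $j\ge1$. For $y\in\mathcal A^m$, let $N_j(y)$ count the occurrences of $j$. With $\rho=\epsilon_0/\epsilon\in[0,1)$, the product law is

$$Q_i^m(y)=p_0^{N_0(y)}\,\epsilon^{m-N_0(y)}\,\rho^{N_i(y)}.\tag{5}$$

For weights $\pi\in[0,\infty)^k$, let $g_\pi(y)$ be the smallest $j\in\{1,\dots,k\}$ that maximizes $\pi_j\rho^{N_j(y)}$. Define its success vector by

$$u^m_i(\pi)\triangleq Q_i^m(g_\pi=i).$$

Call $v\in[0,1]^k$ *$m$-attainable* if there are probability vectors $\phi(y)$ such that $v_i=\sum_{y\in\mathcal A^m}Q_i^m(y)\phi_i(y)$ for all $i$. We allow $m=0$, in which case $y$ is the empty word $\varnothing$.

**Lemma 2.** *Let $v$ be $m$-attainable.*

(a) *For all $\pi\ge0$, we have $\langle\pi,v\rangle\le\langle\pi,u^m(\pi)\rangle$.*

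(b) *There is a random $\pi$ with finite support such that $\mathbb E[u^m(\pi)]\ge v$.*

*Proof.* By (5), the index $g_\pi(y)$ maximizes $\pi_iQ_i^m(y)$. Summing over $y$ gives (a).

The map $u^m$ takes finitely many values, because there are finitely many deterministic rules on $\mathcal A^m$. Hence

$$K=\operatorname{conv}\{u^m(\pi):\pi\ge0\}-[0,\infty)^k$$

is closed and convex. If $v\notin K$, some $\pi$ satisfies $\langle\pi,v\rangle>\sup_{u\in K}\langle\pi,u\rangle$. Finiteness of the supremum forces $\pi\ge0$, which contradicts (a). So $v\in K$, which is (b). □

**Lemma 3** (Replacing one observation)**.** *For every $m\ge1$ and $\pi\ge0$, there is an affine map $v:[0,1]^k\to[0,1]^k$ such that:*

(i) *$v(z)$ is $(m-1)$-attainable for every $z\in[0,1]^k$;*

(ii) *$v_i(z)$ is nonincreasing in $z_i$ and nondecreasing in $z_j$ for $j\ne i$;*

(iii) *$v_i(\mu^{(i)})=u_i^m(\pi)$ for every $i$.*

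*Proof.* For $y\in\mathcal A^{m-1}$, let $a=a(y)=g_\pi(y)$. Let $b=b(y)=g_\pi(a,y)$ be the decision after prepending the symbol $a$.

Prepending a symbol $x\ne a$ leaves the score $\pi_a\rho^{N_a}$ unchanged and raises no other score. Thus $a$ remains the smallest maximizer, and

$$g_\pi(x,y)=\begin{cases}b,&x=a,\\a,&x\ne a.\end{cases}\tag{6}$$

Define

$$\phi^z(y)=(1-z_a)e_a+z_ae_b,\qquad v_i(z)=\sum_{y\in\mathcal A^{m-1}}Q_i^{m-1}(y)\,\phi_i^z(y).$$

The map $v$ is affine. The vector $\phi^z(y)$ is a probability vector for every $z$ in the cube, including those with $\sum_jz_j>1$. This proves (i).

The only coordinate of $z$ that appears in $\phi_i^z(y)$ is $z_a$, and its coefficient is $\mathbb 1\{b=i\}-\mathbb 1\{a=i\}$. This is nonpositive if $a=i$ and nonnegative otherwise, which proves (ii).

Finally, $Q_i(a)=\mu_a^{(i)}$. So (6) gives

$$\sum_{x\in\mathcal A}Q_i(x)\,\mathbb 1\{g_\pi(x,y)=i\}=\phi_i^{\mu^{(i)}}(y).$$

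Averaging over $y\sim Q_i^{m-1}$ proves (iii). □

### A. Proof of Proposition 1

*Part 1, shared design.* Let $\epsilon_0\le\lambda_1\le\dots\le\lambda_k\le\epsilon$ be the losses, and put

$$q=\frac{\lambda_1-\epsilon_0}{1-\epsilon_0}\in[0,1),\qquad\nu_j=\frac{\lambda_j-q}{1-q}.$$

Then $\epsilon_0=\nu_1\le\dots\le\nu_k\le\epsilon$, so $\sum_j\nu_j\le1$ by (3).

Draw a uniform permutation $\sigma$, and then $n$ samples from the exclusive law with mean $(\nu_{\sigma(j)})_j$. Independently replace each sample by $(1,\dots,1)$ with probability $q$. Given $\sigma$, the modified samples are i.i.d. with mean $(\lambda_{\sigma(j)})_j$, so their law belongs to $H_{\sigma^{-1}(1)}$.

Applying $\psi$ to the modified samples is a randomized rule for the original samples, with average error at most $P_{\text{error}}(\psi)$. Lemma 1 gives $P_{\text{error}}(\psi)\ge\operatorname{err}(N)$, where $N$ is the sum of $n$ exclusive samples with mean $\nu$.

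Now raise each $\nu_j$, $j\ge2$, to $\epsilon$ by moving mass from $0$ to $e_j$. Under the natural coupling, $N_1$ is unchanged and no other count decreases. Hence $\operatorname{err}(N)\ge\mathsf M_{n,k}(\epsilon_0,\epsilon)$. The same coupling shows that $\mathsf M_{n,k}$ is nonincreasing in $\epsilon$.

*Part 2, shared design.* Round each $Z_t$ to $\tilde Z_t\in\{0,1\}^k$ as in Section III. The minimum-count rule shows that $(1-E,\dots,1-E)$ is $n$-attainable. The test $\psi^*$ proceeds as follows, with fresh randomness at each draw.

1. By Lemma 2(b), draw weights $\pi^{0}$ with $\mathbb E[u^n(\pi^{0})]\ge(1-E,\dots,1-E)$.
2. For $t=1,\dots,n$, let $v^t$ be the map of Lemma 3 for $m=n-t+1$ and weights $\pi^{t-1}$. The vector $v^t(\tilde Z_t)$ is $(n-t)$-attainable. By Lemma 2(b), draw $\pi^{t}$ so that the conditional mean of $u^{n-t}(\pi^{t})$ is at least $v^t(\tilde Z_t)$.
3. Output $g_{\pi^{n}}(\varnothing)$.

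Only finitely many states can occur, so the test is measurable. It does not depend on the true hypothesis.

Suppose the data satisfy the conditions of Remark 1 for an index $i$. Let $\mathcal F_t$ be generated by the data and the test's randomness through step $t$, and put $\bar z_t=\mathbb E[\tilde Z_t\mid\mathcal F_{t-1}]$. The test's random seeds are independent of the data, so $\bar z_{t,i}\le\epsilon_0$ and $\bar z_{t,j}\ge\epsilon$ for $j\ne i$. The map $v^t$ is affine and $\mathcal F_{t-1}$-measurable. Properties (ii) and (iii) of Lemma 3 therefore give

$$\mathbb E\big[u_i^{n-t}(\pi^{t})\mid\mathcal F_{t-1}\big]\ge v_i^t(\bar z_t)\ge v_i^t(\mu^{(i)})=u_i^{n-t+1}(\pi^{t-1}).$$

Since $u_i^0(\pi^{n})=\mathbb 1\{\psi^*=i\}$, iterating yields

$$\Pr(\psi^*=i)\ge\mathbb E[u_i^n(\pi^{0})]\ge1-E.$$

*Split design.* For independent counts $N_j\sim\mathrm{Bin}(n,\lambda_j)$, monotone coupling shows that $\operatorname{err}(N)$ is nondecreasing in $\lambda_1$ and nonincreasing in every other $\lambda_j$. Part 1 follows by applying Lemma 1 to independent Bernoulli coordinates. For part 2, round the losses and use the minimum-count rule. The rounded counts are independent $\mathrm{Bin}(n,L(h_j))$ variables, so the same monotonicity bounds the error by $\mathsf B_{n,k}(\epsilon_0,\epsilon)$. □

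### B. Proof of Proposition 2

Given $N_i=c$, the event $g_\pi=i$ says that $N_j\in I_j(c)$ for all $j\in\{1,\dots,k\}\setminus\{i\}$. Here $I_j(c)$ is the set of integers $0\le r\le m$ with $\pi_j\rho^r\le\pi_i\rho^c$, where the inequality is strict if $j<i$. Thus

$$u_i^m(\pi)=m!\sum_{c=0}^m\frac{\epsilon_0^c}{c!}\,[x^{m-c}]\ e^{p_0x}\prod_{j\ne i}\sum_{r\in I_j(c)}\frac{(\epsilon x)^r}{r!}.$$

This is computed by multiplying polynomials truncated at degree $m$.

With all weights equal to one, $g_\pi$ and the minimum-count rule both maximize (5) over $i$. So $1-E=\frac1k\sum_iu_i^n(1,\dots,1)$ is computable in the same way. The affine map of Lemma 3 is determined by $v(0)=u^{m-1}(\pi)$ and $v(e_j)=u^{m-1}(\pi')$, where $\pi'$ is $\pi$ with its $j$th entry multiplied by $\rho$.

It remains to implement Lemma 2(b), for which we use multiplicative weights [20]. Let $\delta=\eta/(2n+2)$ and $T=\lceil\delta^{-2}\log k\rceil$. Given an $m$-attainable $v$, start from $w^1=(1,\dots,1)$ and set

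$$d^s=v-u^m(w^s)\in[-1,1]^k,\qquad w_i^{s+1}=w_i^s(1+\delta d_i^s).$$

By Lemma 2(a), the total weight never increases, so $w_i^{T+1}\le k$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$\frac1T\sum_{s=1}^Td_i^s\le\delta+\frac{\log k}{\delta T}\le2\delta.$$

A uniform draw from $w^1,\dots,w^T$ therefore satisfies Lemma 2(b) up to $2\delta$ in each coordinate. The test makes $n+1$ such draws, so its success probability is at least $1-E-\eta$. □

### C. Proof of Theorem 1

Any $k$ models in $\mathcal R(\epsilon)$ have losses in $[\epsilon_0,\epsilon]$. If $E\ge\alpha$, Proposition 1(1) gives $P_{\text{error}}(\psi)\ge\alpha$ for all $\psi$. If $E<\alpha$ and the losses are $(\epsilon_0,\epsilon,\dots,\epsilon)$, Proposition 1(2) gives $P_{\text{error}}(\psi^*)\le E<\alpha$. □

### D. Proof of Theorem 2

The function $\mathsf P_k(a,\cdot)$ is continuous on $[a,\infty)$. By monotone coupling, it decreases strictly from $1-1/k$ to $0$. Hence $\gamma(\alpha)$ is well defined.

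Adding independent $\mathrm{Poi}(c)$ variables to all counts and then using the minimum-count rule is a randomized decision rule. So Lemma 1 gives

$$\mathsf P_k(a,b)\le\mathsf P_k(a+c,b+c)\qquad(0\le a\le b,\ c\ge0).\tag{7}$$

*Part 1.* The shared design allows all product laws. By Proposition 1(1) for the split design, every test has error at least $\mathsf B_{n,k}(\epsilon_0,\epsilon)$.

Put $a=-n\log(1-\epsilon_0)$ and $b=-n\log(1-\epsilon)$. If a $\mathrm{Poi}(-n\log(1-p))$ number of balls is thrown uniformly into $n$ boxes, the number of occupied boxes is $\mathrm{Bin}(n,p)$. Applying this randomization to each count and using Lemma 1 gives $\mathsf B_{n,k}(\epsilon_0,\epsilon)\ge\mathsf P_k(a,b)$.

Moreover, $a\ge n\epsilon_0$ and $b-a\le n(\epsilon-\epsilon_0)/(1-\epsilon)\le\gamma(\alpha)$. By (7),

$$\mathsf P_k(a,b)\ge\mathsf P_k(n\epsilon_0,\ n\epsilon_0+b-a)\ge\alpha.$$

*Part 2.* Let $n'=n-\sqrt{2n\log n}>0$. Take an integer $m$ so large that $\theta=n'/m$ is at most $1$ and $(\theta\epsilon_0,\theta\epsilon)$ satisfies (3).

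Suppose first that unlimited observations are available. Toss $m$ independent coins with success probability $\theta$. For each success record a fresh observation, and for each failure record the zero vector. Under $H_i$, the recorded vectors are i.i.d. with mean $\theta\mu^{(i)}$. Proposition 1(2) gives a test with error at most $\mathsf M_{m,k}(\theta\epsilon_0,\theta\epsilon)$.

Now draw the coins conditionally on having at most $n$ successes. The coins are independent of the data, so this defines a test that uses only $Z_1,\dots,Z_n$. Uniformly over $i$ and over the laws in $H_i$, its error is at most

$$\frac{\mathsf M_{m,k}(\theta\epsilon_0,\theta\epsilon)}{\Pr(\mathrm{Bin}(m,\theta)\le n)}\ \xrightarrow[m\to\infty]{}\ \frac{\mathsf P_k(n'\epsilon_0,n'\epsilon)}{\Pr(\mathrm{Poi}(n')\le n)}.$$

The convergence is the Poisson limit of the multinomial law. By (7) and the hypothesis,

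$$\mathsf P_k(n'\epsilon_0,n'\epsilon)\le\mathsf P_k\big(n\epsilon_0,\ n\epsilon_0+n'(\epsilon-\epsilon_0)\big)<(1-1/n)\alpha.$$

The Chernoff bound gives

$$\Pr(\mathrm{Poi}(n')>n)\le e^{n-n'-n\log(n/n')}\le e^{-(n-n')^2/(2n)}=1/n.$$

So the limit is less than $\alpha$, and a sufficiently large $m$ gives the required test. □

## Appendix B: Selection by empirical loss

Fix $\tau\in(0,\infty]$. For a pair of counts, with $W_j=N_j+U_j$, define the mirror-image events

$$A=\{W_1<W_2<W_1+1,\ W_2<\tau\},\qquad A'=\{W_2<W_1<W_2+1,\ W_1<\tau\}.$$

Boundary cases have probability zero and are ignored.

**Lemma 4.** *Let $N=(N_1,N_2)$ be a sum of $m\ge0$ i.i.d. vectors in $\{0,1\}^2$. Suppose that $(1,0)$ and $(0,1)$ have probabilities $p_{10}<p_{01}$. Then*

$$\Pr(A')\le\Pr(A)\qquad\text{and}\qquad p_{10}\Pr(A)\le p_{01}\Pr(A').$$

*Proof.* We have $\Pr(A\mid N=(r,s))=\Pr(A'\mid N=(s,r))$, where both sides are computed over $U_1,U_2$. This value is zero unless $s-r\in\{0,1\}$. Exchanging the two coordinates of every sample shows that

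$$p_{10}\Pr\big(N=(r,r+1)\big)=p_{01}\Pr\big(N=(r+1,r)\big).$$

Separating the diagonal terms from the others, we obtain $\Pr(A)=x+p_{01}y$ and $\Pr(A')=x+p_{10}y$ for some $x,y\ge0$. Both inequalities follow. □

### A. Proof of Proposition 3

After rounding and relabeling, the losses are binary and $L(h_1)\le\epsilon_0$. Let $J=\{j:L(h_j)\ge\epsilon\}$ and define

$$f(r,s)=\Pr\big(s+U_2<\min\{r+U_1,\tau\}\big).$$

If ERM selects $j\in J$, then $W_j<W_1$. Hence

$$\Pr\big(L(\hat h)\ge\epsilon\big)\le\Pr(W_1>\tau)+\sum_{j\in J}\mathbb Ef(N_1,N_j).\tag{8}$$

*Step 1: each term is largest for exclusive errors.* Fix $j\in J$. The function $f$ is nondecreasing in $r$ and nonincreasing in $s$. Randomly turn zeros into ones in coordinate $1$, and ones into zeros in coordinate $j$, so that the means become exactly $\epsilon_0$ and $\epsilon$. This decreases neither $\mathbb Ef(N_1,N_j)$ nor $\Pr(W_1>\tau)$.

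The law of the pair is now determined by $c=p_{11}\in[0,\epsilon_0]$, through

$$p_{10}=\epsilon_0-c,\qquad p_{01}=\epsilon-c,\qquad p_{00}=1-\epsilon_0-\epsilon+c.$$

By (3), every such $c$ is feasible. Let $N$ be the sum of $n-1$ samples from this law. The derivative in $c$ of the $n$-sample expectation of $f$ is

$$n\,\mathbb E\big[f(N+e_1+e_2)-f(N+e_2)\big]-n\,\mathbb E\big[f(N+e_1)-f(N)\big].$$

The second expectation equals $\Pr(A)$. The first equals $\Pr(W_2<W_1<W_2+1<\tau)$, which is at most $\Pr(A')$. By Lemma 4, the derivative is nonpositive, so the maximum is at $c=0$.

From now on, the counts come from $n$ samples of the exclusive law with mean $\mu^{(1)}$. Write $\mathsf M=\mathsf M_{n,k}(\epsilon_0,\epsilon)$ and

$$V=\#\big\{j\ge2:W_j<\min\{W_1,\tau\}\big\}.$$

We have shown that the right side of (8) is at most

$$\Pr(W_1>\tau)+\mathbb EV.\tag{9}$$

Since $\Pr(V\ge1)\le\mathsf M$, the choice $\tau=\infty$ gives the bound $(k-1)\mathsf M$. This settles $k=2$. For $k\ge3$, we also use the value of $\tau$ at which $\Pr(W_2<\tau)=1/(k-1)$. Such a value exists because $W_2$ has a continuous law.

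*Step 2: the first term of (9).* Multinomial counts are negatively associated [21]. In particular, $\mathbb E\prod_j\varphi_j(N_j)\le\prod_j\mathbb E\varphi_j(N_j)$ for nonnegative nondecreasing functions $\varphi_j$. Taking $\varphi_j(r)=\Pr(r+U_j>\tau)$ gives

$$\Pr\Big(\min_{j\ge1}W_j>\tau\Big)\le\Pr(W_1>\tau)\Big(1-\frac1{k-1}\Big)^{k-1}\le\frac{\Pr(W_1>\tau)}e.$$

Therefore

$$\mathsf M\ge\Pr\Big(\min_{j\ge2}W_j<\tau<W_1\Big)\ge(1-e^{-1})\Pr(W_1>\tau).\tag{10}$$

*Step 3: the second term of (9).* Given $N_3=r$, the pair $(N_1,N_2)$ is a sum of $n-r$ i.i.d. vectors with

$$p_{10}=\frac{\epsilon_0}{1-\epsilon},\qquad p_{01}=\frac{\epsilon}{1-\epsilon},\qquad p_{11}=0.$$

Let $q_m$ be the expectation of $f$ at a sum of $m$ such vectors. With the events below evaluated at that sum, adding one more vector gives

$$q_{m+1}-q_m=p_{10}\Pr(A)-p_{01}\Pr\big(W_2<\min\{W_1,\tau\}<W_2+1\big).$$

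The last event contains $A'$. So Lemma 4 gives $q_{m+1}\le q_m$.

Thus $q_{n-r}$ is nondecreasing in $r$, while $\Pr(r+U_3<\tau)$ is nonincreasing in $r$. Oppositely monotone functions of $N_3$ have nonpositive covariance. Consequently,

$$\Pr\big(W_2<\min\{W_1,\tau\},\ W_3<\tau\big)\le\frac{\mathbb EV}{k-1}\cdot\frac1{k-1}.$$

Summing over the $(k-1)(k-2)$ ordered pairs of distinct indices in $\{2,\dots,k\}$ gives $\mathbb E[V(V-1)]\le\mathbb EV$. By the Cauchy-Schwarz inequality,

$$(\mathbb EV)^2\le\mathbb E[V^2]\Pr(V\ge1)\le2\,\mathbb E[V]\,\mathsf M.$$

Hence $\mathbb EV\le2\mathsf M$. Together with (9) and (10), this gives the bound $\big(2+\frac e{e-1}\big)\mathsf M$. □
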